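\documentclass{amsart}
\usepackage{amssymb,mathtools}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Dc}{\mathbb{D}_{\mathrm{conv}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\har}{\mathrm{har}}
\newcommand{\sph}{\mathrm{sph}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\erfc}{erfc}

\begin{document}

\title[Convex discrepancy of DPPs on the sphere]{The convex discrepancy of determinantal point processes on the two-dimensional sphere}
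\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the discrepancy, with respect to all geodesically convex sets, of the spherical and harmonic ensembles on $\Sph$. For both processes it equals $(c+o(1))N^{3/8}$ with high probability. The constant $c$ is given by a Gaussian optimization problem and is strictly larger for the harmonic ensemble. In both cases the convex sets that nearly attain the discrepancy have a limit shape, the spherical cap of angular radius $\pi/3$. We also prove that no determinantal process on $\Sph$ with a Hermitian projection kernel and constant intensity has convex discrepancy of smaller order.
\end{abstract}

\maketitle

\section{Introduction and main results}

\subsection{Convex discrepancy}

Let $|A|$ be the area of a subset $A$ of the unit sphere $\Sph$. Given $N$ points on $\Sph$, let $N_A$ be the number of them in $A$, and put
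\[
\rho=\frac{N}{4\pi},\qquad \Delta(A)=N_A-\rho|A|.
\]
A \emph{convex body} is a compact, geodesically convex subset of an open hemisphere with nonempty interior. The \emph{convex}, or \emph{isotropic}, \emph{discrepancy} of the points is
\[
\Dc=\sup\{|\Delta(Q)| : Q\text{ is a convex body}\}.
\]
Its analogue in the unit square is classical. Schmidt \cite{Schmidt} proved that it is always at least $cN^{1/3}$, and Beck \cite{Beck} found point sets for which it is $O(N^{1/3}\log^4N)$. Independent uniform points only give the order $N^{1/2}$. In cubes of dimension $D\ge3$, by contrast, independent points already attain Schmidt's lower bound $N^{1-2/(D+1)}$ up to logarithms \cite{Stute}. Dimension two is therefore the case in which repulsion between the points has room to change the exponent.

For determinantal point processes (\textsc{dpp}s), the discrepancy with respect to metric balls has received much attention. Beltr\'an, Etayo, Gigante, L\'opez-G\'omez and Matzke \cite{BEGLM} bound it for the harmonic ensemble on every compact, connected two-point homogeneous space, and for the projective ensemble on $\mathbb{CP}^d$. Their first bound exceeds the second by a factor $\sqrt{\log N}$. On $\Sph\cong\mathbb{CP}^1$, where the projective ensemble is the spherical ensemble, the two bounds are $O(N^{1/4}\log N)$ and $O(N^{1/4}\sqrt{\log N})$, and they go back to \cite{BMO} and \cite{AZ}.

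We ask whether this gap survives when the two ensembles are tested against all convex sets, and which convex sets are the worst. The method of \cite{BEGLM} approximates the test sets by polynomially many of them, which is impossible here. We know of no earlier estimate of $\Dc$ for either ensemble, apart from the exponent $1/2$ that one gets by treating the points as if they were independent.

\subsection{Determinantal point processes}

Every \textsc{dpp} in this paper has as its kernel $K$ an orthogonal projection of rank $N$ in $L^2$ of the area measure, and has constant intensity $K(x,x)=\rho$. Thus $|K(x,y)|\le\rho$ and $\int|K(x,y)|^2\dd y=\rho$. We refer to \cite[Chapter 4]{HKPV} for the following facts. For bounded complex $h$,
\begin{equation}\label{eq:laplace}
\E\exp\sum_{i=1}^Nh(x_i)=\det\bigl(I+K(e^h-1)K\bigr).
\end{equation}
Each count $N_A$ is distributed as a sum of independent Bernoulli variables, and
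\begin{equation}\label{eq:var}
\Var N_A=\rho|A|-\int_A\int_A|K|^2=\int_A\int_{A^c}|K|^2 .
\end{equation}
Bernstein's inequality then gives, for all $H>0$,
\begin{equation}\label{eq:bernstein}
\Prob\bigl(|\Delta(A)|>2\sqrt{H\Var N_A}+2H\bigr)\le2e^{-H}.
\end{equation}

Suppose that $|K(x,y)|$ depends only on $\dist(x,y)$. Let $Y_x$ be a random point with density $|K(x,\cdot)|^2/\rho$, and set $r_N=\sqrt\rho\,\dist(x,Y_x)$. The law of $r_N$ does not depend on $x$. It describes the range of the repulsion in units of the typical spacing.

\begin{definition}
A sequence of such processes, with $N\to\infty$, is \emph{regular} if $r_N$ converges in law to a random variable $r$, and $\Prob(r_N>s)\le C_0/s$ for all $s>0$, with $C_0$ independent of $N$.
\end{definition}

Since $\Prob(r_N\le s)\le\pi s^2$, we have $r>0$ almost surely.

\subsubsection{The harmonic ensemble}
Here $N=(L+1)^2$ and $K(x,y)=\frac{L+1}{4\pi}P_L^{(1,0)}(\cos\phi)$, where $\phi=\dist(x,y)$. The density of $\dist(x,Y_x)$ on $(0,\pi)$ is
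\[
\tfrac12P_L^{(1,0)}(\cos\phi)^2\sin\phi\le C/(L\phi^2),
\]
by \cite[(7.32.5) and (4.1.3)]{Szego}. Together with the Mehler--Heine formula \cite[Theorem 8.1.1]{Szego}, this shows that the sequence is regular. The limit $r$ is the modulus of a planar random vector with density $J_1(2\sqrt\pi|x|)^2/(\pi|x|^2)$.

\subsubsection{The spherical ensemble}
Here $N$ is arbitrary and $|K(x,y)|=\rho\cos^{N-1}(\phi/2)$. Hence $\Prob(r_N>s)=\cos^{2N}(s/(2\sqrt\rho))\le e^{-\pi s^2}$ for $s\le\pi\sqrt\rho$. The sequence is regular, and $r$ is the modulus of a planar random vector with density $e^{-\pi|x|^2}$.

\subsection{Main results}

We first define the constant. Let $\vartheta$ be a uniform angle independent of $r$, and put
\begin{equation}\label{eq:V}
V(h)=\E\min(|r\sin\vartheta|,|h|).
\end{equation}
Let $G_V$ be the centered Gaussian process, indexed by bounded Borel functions on $\R$ with compact support, such that
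\begin{equation}\label{eq:G}
G_V(0)=0,\qquad \E\bigl(G_V(f)-G_V(g)\bigr)^2=\int V\bigl(f(t)-g(t)\bigr)\dd t.
\end{equation}
Let $\cS(\ell,\theta)$ be the set of continuous concave functions on $[0,\ell]$ with $f(0)=f(\ell)=0$ and $f'(0)-f'(\ell)\le\theta$. We show in Lemma~\ref{lem:model} that
\begin{equation}\label{eq:gamma}
\gamma=\gamma(V)=\lim_{T\to\infty}\frac1T\,\E\sup_{f\in\cS(T,T)}G_V(f)
\end{equation}
exists and lies in $(0,\infty)$. We do not have a closed formula for it.

\begin{theorem}\label{th:main}
Consider a regular sequence of \textsc{dpp}s on $\Sph$. For every $\varepsilon>0$ there is $\delta>0$ such that, for every $M>0$ and all large $N$, the following statements hold with probability at least $1-N^{-M}$.
\begin{enumerate}
\item[(a)] The convex discrepancy satisfies
\[
\Bigl|\Dc-\pi\gamma\Bigl(\frac{3N}{4\pi}\Bigr)^{3/8}\Bigr|\le\varepsilon N^{3/8}.
\]
\item[(b)] Every convex body $Q$ with $|\Delta(Q)|\ge(1-\delta)\Dc$ is within Hausdorff distance $\varepsilon$ of a spherical cap of angular radius $\pi/3$.
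\end{enumerate}
\end{theorem}

The theorem applies to both ensembles, so no logarithm separates them. What remains of the gap is a constant factor.

\begin{theorem}\label{th:compare}
The constants \eqref{eq:gamma} of the spherical and harmonic ensembles satisfy $\gamma_\sph<\gamma_\har$.
\end{theorem}

Our last result shows that both ensembles have the best order available to a \textsc{dpp} with constant intensity. It assumes neither symmetry nor decay of the kernel. In particular it covers jittered sampling from any equal-area partition, whatever the shapes of the cells.

\begin{theorem}\label{th:barrier}
There are absolute constants $c,N_0>0$ with the following property. Consider a \textsc{dpp} on $\Sph$, or on the unit square with $\rho=N$, that has constant intensity and whose kernel is an orthogonal projection of rank $N\ge N_0$. Then
\[
\Prob\bigl(\Dc\ge cN^{3/8}\bigr)\ge1-\exp(-cN^{1/4}).
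\]
\end{theorem}

In the square, these processes therefore miss Beck's bound by a power of $N$.

The exponent and the radius can be guessed as follows. An arc of length $\ell$ and curvature $\kappa$ can be moved by about $\kappa\ell^2$ without losing convexity. The count in the region swept out fluctuates like a Poisson variable until $\kappa\ell^2$ reaches the spacing $\rho^{-1/2}$, and beyond that thickness the repulsion suppresses it. Optimizing at this scale gains a multiple of $\rho^{3/8}\kappa^{1/4}$ per unit length. One is led to maximize $\int\kappa^{1/4}\dd s$ over convex curves, and we prove that the maximizers are the circles of radius $\pi/3$.

Several ingredients come from earlier work. Attaching segments to the sides of a polygon is Schmidt's idea \cite{Schmidt}. Superadditivity followed by a variational problem is the scheme used for the affine perimeter $\int\kappa^{1/3}\dd s$ by B\'ar\'any \cite{Barany} and by Ambrus and B\'ar\'any \cite{AB}. We combine \eqref{eq:bernstein} with finite nets as in \cite{AZ,BEGLM}, and we bound cumulants by traces as in \cite{Soshnikov}. Critical curves of $\int\kappa^p\dd s$ on $\Sph$ are studied in \cite{AGM,GPT}. We need the global maximum, and we prove that statement here.

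Section~\ref{sec:model} treats the Gaussian problem, and Section~\ref{sec:segments} compares it with the point process. Section~\ref{sec:curves} solves the variational problem. The three theorems are proved in Sections~\ref{sec:main}, \ref{sec:compare} and~\ref{sec:barrier}. The positive constants $c,C$ may change from line to line and may depend on $C_0$.

\section{A Gaussian model for thin segments}\label{sec:model}

Let $V(h)=\int\min(|h|,a)\dd m(a)$, where $m$ is a finite positive measure on $(0,\infty)$. A process satisfying \eqref{eq:G} exists, because
\[
\min(|y-y'|,a)=\tfrac12\|1_{[y,y+a]}-1_{[y',y'+a]}\|_{L^2}^2 .
\]
Its covariance is $\frac12\int(V(f)+V(g)-V(f-g))\dd t$. So $G_V$ is additive on functions with disjoint supports, and its values on such functions are independent. Besides \eqref{eq:V}, we use the example
\[
W(h)=(1+|h|)^{1/4}-1 .
\]
Expected suprema are understood as suprema over finite subfamilies. We use Gaussian concentration, Dudley's chaining bound and the Sudakov--Fernique inequality in their usual forms \cite{BLM}. By Bronshtein's theorem \cite{Bronshtein} and rescaling, every subset of $\cS(\ell,\theta)$ contains a $\delta$-net $\cN$ for the supremum norm with
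\begin{equation}\label{eq:entropy}
\log\#\cN\le C\sqrt{\ell\theta/\delta}.
\end{equation}

Let $\cS(\ell;a,b)$ consist of the $f\in\cS(\ell,a+b)$ with $f'(0)\le a$ and $-f'(\ell)\le b$. Write $\Phi_V(\ell,\theta)$ and $\Phi_V(\ell;a,b)$ for the expected suprema of $G_V$ over $\cS(\ell,\theta)$ and $\cS(\ell;a,b)$. Stretching the variable $t$ gives
\begin{equation}\label{eq:scaling}
\Phi_V(\lambda\ell,\theta/\lambda)=\sqrt\lambda\,\Phi_V(\ell,\theta).
\end{equation}
Since $\Phi_V(\ell,\theta)$ is nondecreasing in $\theta$, it is also nondecreasing in $\ell$.

\begin{lemma}\label{lem:model}
Suppose that $V\not\equiv0$ and $V(h)\le C\log(1+|h|)$. Let $T\ge2$.
\begin{enumerate}
\item[(a)] $\Phi_W(T,T)\le CT$ and $\Phi_V(T,T)\le CT$.
\item[(b)] If $0<\ell,\theta\le T$, there are $a,b>0$ with $a+b=\theta+1$ and
\[
\Phi_V(\ell;a,b)\ge\Phi_V(\ell,\theta)-C\sqrt T\log T.
\]
\item[(c)] The limit \eqref{eq:gamma} exists and lies in $(0,\infty)$. As $T\to\infty$, uniformly for $0<\ell,\theta\le T$,
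\[
\Phi_V(\ell,\theta)=\gamma\,\ell^{3/4}\theta^{1/4}+o(T).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Chaining along the nets \eqref{eq:entropy} with $\delta=2^j$ gives
\[
\Phi_W(T,T)\le C\sum_{j\in\mathbb Z}\bigl(TW(2^j)\bigr)^{1/2}\bigl(T2^{-j/2}\bigr)^{1/2}\le CT.
\]
The same computation applies to $V\le CW$.

(b) The classes $\cS(\ell;a,\theta+1-a)$, for $a=1,\dots,\lceil\theta\rceil$, cover $\cS(\ell,\theta)$. On each of them $\Var G_V(f)\le CT\log T$. By Gaussian concentration, the expected maximum of the $\lceil\theta\rceil$ suprema exceeds the largest of their expectations by at most $C\sqrt{T\log T}\sqrt{\log T}$.

(c) Let $g$ be the piecewise linear function on $[0,k\ell]$ that vanishes at both ends and whose slope drops by $a+b$ at each of $\ell,2\ell,\dots,(k-1)\ell$. On each of the $k$ intervals, add to $g$ a translate of any function in $\cS(\ell;a,b)$. The result belongs to $\cS(k\ell,k(a+b))$. By \eqref{eq:G}, the process $G_V(g+\cdot)-G_V(g)$ has the law of $G_V$. Therefore
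\begin{equation}\label{eq:super}
\Phi_V(k\ell,k(a+b))\ge k\,\Phi_V(\ell;a,b).
\end{equation}
Put $\varphi(R)=\Phi_V(R,R)$. From (b), \eqref{eq:super} and monotonicity,
\[
\liminf_{R\to\infty}\frac{\varphi(R)}R\ge\frac{\varphi(T)-C\sqrt T\log T}{T+1}\qquad\text{for all }T\ge2.
\]
Hence the limit $\gamma$ exists. It is finite by (a), and \eqref{eq:super} gives $\gamma\ge\Phi_V(1;1,1)/2>0$.

By \eqref{eq:scaling}, $\Phi_V(\ell,\theta)=\ell^{3/4}\theta^{1/4}\varphi(R)/R$ with $R=\sqrt{\ell\theta}$. Given $\varepsilon>0$, this is within $\varepsilon T$ of $\gamma\ell^{3/4}\theta^{1/4}$ once $R\ge R_0(\varepsilon)$. If $R<R_0$, then $\ell^{3/4}\theta^{1/4}\le\sqrt{TR_0}$ and $\Phi_V(\ell,\theta)\le\Phi_V(\ell,R_0^2/\ell)\le\sqrt{T/R_0}\,\varphi(R_0)$. Both bounds are $o(T)$.
\end{proof}

\section{The discrepancy of thin segments}\label{sec:segments}

Fix a regular sequence, take $N$ large, and set
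\[
\eta=\rho^{-1/4},\qquad T=\lceil\log^6N\rceil.
\]
An event holds \emph{with overwhelming probability} if it fails with probability $O(N^{-M})$ for every $M$, uniformly in all parameters. We may intersect polynomially many such events.

Define $V_N$ by \eqref{eq:V} with $r_N$ in place of $r$. Since $V_N(h)=\int_0^{|h|}\Prob(|r_N\sin\vartheta|>s)\dd s$, both $V_N(h)$ and $V(h)$ are at most $\min(|h|,C\log(1+|h|))$. The law of $|r\sin\vartheta|$ has no atoms, so the distribution functions of $|r_N\sin\vartheta|$ converge uniformly. It follows that
\begin{equation}\label{eq:VN}
\sup_{h\ne0}\frac{|V_N(h)-V(h)|}{W(h)}\longrightarrow0.
\end{equation}

For a positively oriented orthonormal frame $F=(p,\tau,n)$ of $\R^3$, consider the rescaled gnomonic chart
\[
\Psi_F(t,y)=\frac{p+\eta t\,\tau-\eta^2y\,n}{|p+\eta t\,\tau-\eta^2y\,n|}.
\]
It maps lines into great circles. Within distance $O(T\eta)$ of $p$, lengths and angles on the sphere differ from those in the coordinates $(\eta t,\eta^2y)$ by a factor $1+O(T^2\eta^2)$. In particular, the intensity measure there is $(1+O(T^2\eta^2))\eta^{-1}\dd t\dd y$. For $f\ge0$ on $[0,\ell]$, define the \emph{segment}
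\[
S_f=\Psi_F\bigl(\{(t,y):0\le t<\ell,\ 0<y\le f(t)\}\bigr).
\]

\begin{proposition}\label{prop:local}
There is a sequence $\varepsilon_N\to0$ with the following property. Fix a frame $F$, a length $0<\ell\le2T$ and a nonempty class $\cG\subset\cS(\ell,2T)$. Then, with overwhelming probability:
\begin{enumerate}
\item[(a)] For each choice of sign,
\[
\Bigl|\sup_{f\in\cG}\bigl(\pm\eta^{1/2}\Delta(S_f)\bigr)-\E\sup_{f\in\cG}G_V(f)\Bigr|\le\varepsilon_NT.
\]
\item[(b)] If $f\in\cG$ and a Borel set $A$ differs from $S_f$ only within distance $N^{-1}$ of $\partial S_f$, then $|\Delta(A)-\Delta(S_f)|\le\eta^{-1/2}$.
\end{enumerate}
\end{proposition}

We will reduce the supremum to a function of polylogarithmically many counts. Divide $[0,\ell)$ into $4T^3$ equal half-open intervals $I_i$. For $1\le j\le T^3$, put
\[
Z_{ij}=\eta^{1/2}\Delta\bigl(\Psi_F(I_i\times(0,j/T])\bigr),\qquad G_{ij}=G_{V_N}\bigl((j/T)1_{I_i}\bigr).
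\]
The vectors $Z$ and $G$ have dimension $d=4T^6$. Let $\Sigma$ be the covariance matrix of $G$.

\begin{lemma}\label{lem:mgf}
Uniformly for $\zeta\in\mathbb C^d$ with $|\zeta|\le\eta^{-1/8}$,
\[
\E e^{\zeta\cdot Z}=(1+o(1))\exp\bigl(\tfrac12\zeta^{\mathsf T}\Sigma\zeta\bigr).
\]
\end{lemma}

\begin{proof}
Let $E\subset[0,2T]\times[0,T^2]$ be a union of at most two axis-parallel rectangles whose vertical section at each $t$ is an interval, of length $h(t)$. Put $A=\Psi_F(E)$. By \eqref{eq:var},
\[
\Var N_A=\rho\int_A\Prob(Y_x\notin A)\dd x.
\]
The point $Y_x$ lies at distance $\eta^2r_N$ from $x=\Psi_F(t,y)$, in an independent uniform direction $\vartheta$. Outside an event of probability $O(\eta^{1/2})$ we have $r_N\le\eta^{-1/2}$, and then the coordinates of $Y_x$ are $(t,y+r_N\sin\vartheta)+O(\eta^{1/2})$. For fixed $r_N$ and $\vartheta$, the error term affects membership in $E$ only for $(t,y)$ in a set of area $O(T^2\eta^{1/2})$. A shift by $s$ moves a length $\min(h,|s|)$ out of an interval of length $h$. Thus
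\[
\eta\Var N_A=\int V_N(h(t))\dd t+O(T^C\eta^{1/2}).
\]
This formula applies to $Z_{ij}$, to $Z_{ij}-Z_{ik}$, and to $Z_{ij}+Z_{i'k}$ with $i\ne i'$. By polarization, the covariance matrix of $Z$ equals $\Sigma$ up to $O(T^C\eta^{1/2})$ in each entry.

Now $\zeta\cdot Z$ is the centered linear statistic of a function $g$ with $\|g\|_\infty\le T^C\eta^{1/2}|\zeta|$, supported in a set $U$ with $\rho|U|\le T^C/\eta$. For complex $s$ with $|s|\,\|g\|_\infty\le1/2$, the operator
\[
K(e^{sg}-1)K=(K1_U)(e^{sg}-1)(1_UK)
\]
has norm at most $2/3$ and trace norm at most $\frac23\rho|U|$. On this disc, $\log\det(I+K(e^{sg}-1)K)$ is therefore analytic and bounded by $2\rho|U|$. By \eqref{eq:laplace}, its first two derivatives at $0$ are the first two cumulants. By Cauchy's estimates, the terms of order three and higher contribute
\[
O(\rho|U|\,\|g\|_\infty^3)=O(T^C\eta^{1/2}|\zeta|^3)=o(1)
\]
at $s=1$. Replacing the covariance of $Z$ by $\Sigma$ costs a further $O(T^C\eta^{1/2}|\zeta|^2)=o(1)$.
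\end{proof}

We need to compare very small probabilities for $Z$ and $G$. The following bound on densities allows this.

\begin{lemma}\label{lem:density}
Let $\sigma=T^{-4}$, and let $\xi$ be a standard Gaussian vector in $\R^d$, independent of $Z$ and $G$. For every Borel set $\mathcal B\subset\R^d$,
\[
\Prob(\pm Z+\sigma\xi\in\mathcal B)\le2\,\Prob(G+\sigma\xi\in\mathcal B)+\exp(-N^c).
\]
\end{lemma}

\begin{proof}
The proof is the same for both signs. Let $q$ and $\mathcal M$ be the density and the moment generating function of $Z+\sigma\xi$. Let $q_G$ be the Gaussian density with covariance $\Gamma=\Sigma+\sigma^2I$. Lemma~\ref{lem:mgf} and Chernoff's bound, applied to each coordinate, give $\Prob(|Z+\sigma\xi|>\eta^{-1/20})\le\exp(-N^c)$. So it suffices to prove that $q(x)\le2q_G(x)$ for $|x|\le\eta^{-1/20}$.

Put $\beta=\Gamma^{-1}x$ and $R=\frac12\eta^{-1/8}$, so that $|\beta|\le\sigma^{-2}|x|\le R$. Fourier inversion, applied to $e^{\beta\cdot y}q(y)$, gives
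\[
q(x)\le(2\pi)^{-d}e^{-\beta\cdot x}\int_{\R^d}|\mathcal M(\beta+i\omega)|\dd\omega.
\]
For $|\omega|\le R$, Lemma~\ref{lem:mgf} shows that the integrand is $(1+o(1))\exp(\frac12\beta^{\mathsf T}\Gamma\beta-\frac12\omega^{\mathsf T}\Gamma\omega)$. This range contributes at most $(1+o(1))q_G(x)$. For $|\omega|>R$, we use $|\mathcal M(\beta+i\omega)|\le\mathcal M(\beta)e^{-\sigma^2|\omega|^2/2}$. That range contributes at most
\[
2q_G(x)\,(\det\Gamma)^{1/2}\sigma^{-d}\,\Prob(|\xi|>\sigma R)\le q_G(x)\exp(T^C-N^c).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Let $\delta_j=2^{-j}/T$, and let $J$ be the first index with $\delta_J\le\eta^{2/3}$. By \eqref{eq:entropy} there are $\delta_j$-nets $\cN_j\subset\cG$ with $\log\#\cN_j\le CT\delta_j^{-1/2}$. Each $f\in\cN_0$ is $2T$-Lipschitz and bounded by $T^2$. So it is within $2/T$ of a function $\bar f$ that is constant on each $I_i$, with values in $\{0,1/T,\dots,T^2\}$.

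\emph{Small scales.} If $\|f-g\|_\infty\le3\delta_j$, the counts in $S_f\setminus S_g$ and $S_g\setminus S_f$ have mean, and hence variance, at most $CT\delta_j/\eta$. Apply \eqref{eq:bernstein} with $H$ a large multiple of $T\delta_j^{-1/2}$. With overwhelming probability,
\[
|\Delta(S_f)-\Delta(S_g)|\le C\bigl(T\delta_j^{1/4}\eta^{-1/2}+T\delta_j^{-1/2}\bigr)\le CT\delta_j^{1/4}\eta^{-1/2}
\]
for all such pairs in $\cN_j\times\cN_{j-1}$ with $1\le j\le J$. The same bound, with $j=0$, holds for all pairs $(f,\bar f)$ with $f\in\cN_0$.

For $g\in\cN_J$, take the $2\delta_J$-neighborhood, in the $(t,y)$-plane, of the union of the graph of $g$ and $[0,\ell]\times\{0\}$. Let $U_g$ be its image under $\Psi_F$. Then $\rho|U_g|\le CT^2\eta^{-1/3}$, and \eqref{eq:bernstein} shows that, with overwhelming probability,
\[
N_{U_g}+\rho|U_g|\le CT^2\eta^{-1/3}\le\eta^{-1/2}\qquad\text{for all }g\in\cN_J.
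\]
If $f\in\cG$ and $\|f-g\|_\infty\le\delta_J$, then $U_g$ contains both $S_f\triangle S_g$ and the $N^{-1}$-neighborhood of $\partial S_f$. This proves (b).

Define $\Lambda(x)=\max_{f\in\cN_0}\sum_ix_{i,T\bar f(I_i)}$ for $x\in\R^d$, with the convention $x_{i,0}=0$. Summing the above bounds along chains, we obtain
\begin{equation}\label{eq:chainZ}
\sup_{f\in\cG}\bigl(\pm\eta^{1/2}\Delta(S_f)\bigr)=\Lambda(\pm Z)+O(T^{3/4}).
\end{equation}
Since $V_N(h)\le|h|$, Gaussian chaining along the same nets, for all $j\ge0$, gives
\begin{equation}\label{eq:chainG}
\E\sup_{\cG}G_{V_N}=\E\Lambda(G)+O(T^{3/4}).
\end{equation}

\emph{Large scales.} Each $G_{V_N}(\bar f)$ has variance at most $CT\log T$. By Gaussian concentration,
\[
\Prob\bigl(|\Lambda(G)-\E\Lambda(G)|>T^{3/4}\bigr)\le2\exp(-c\sqrt T/\log T),
\]
which is $O(N^{-M})$ for every $M$. With overwhelming probability $\|\xi\|_\infty\le T$, and then adding $\sigma\xi$ changes $\Lambda$ by at most $4$. Apply Lemma~\ref{lem:density} to $\mathcal B=\{x:|\Lambda(x)-\E\Lambda(G)|>T^{3/4}+4\}$. We conclude that, with overwhelming probability,
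\begin{equation}\label{eq:transfer}
|\Lambda(\pm Z)-\E\Lambda(G)|\le T^{3/4}+8.
\end{equation}

Finally, let $\alpha_N$ be the supremum in \eqref{eq:VN}. The increments of $G_{V_N}$ are dominated by those of $G_V+\sqrt{\alpha_N}\,G_W$, where the summands are independent. The same holds with $V$ and $V_N$ exchanged. By the Sudakov--Fernique inequality and Lemma~\ref{lem:model}(a),
\[
\bigl|\E\sup_\cG G_{V_N}-\E\sup_\cG G_V\bigr|\le C\sqrt{\alpha_N}\,T.
\]
Together with \eqref{eq:chainZ}--\eqref{eq:transfer}, this proves (a).
\end{proof}

\section{An extremal problem for spherical convex curves}\label{sec:curves}

Let $Q$ be a convex body. Consider the pairs $(p,n)$, where $p\in\partial Q$ and $n$ is the inner unit normal of a great circle supporting $Q$ at $p$. They form a closed Lipschitz curve. With $\tau=n\times p$, the frame $F=(p,\tau,n)$ satisfies
\begin{equation}\label{eq:frenet}
p'=u\tau,\qquad\tau'=-up+vn,\qquad n'=-v\tau,\qquad u,v\ge0.
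\end{equation}
Here $u$ measures length and $v$ measures turning, including the turning at corners. Their integrals are the perimeters of $Q$ and of its polar body, so each is at most $2\pi$. We parametrize the curve by $[0,1]$, from any starting point, so that $u+v$ is constant. We call it the \emph{framed boundary} of $Q$. Define
\[
\mathcal I(u,v)=\int_0^1u^{3/4}v^{1/4},\qquad
\mathcal I_B(Q)=\sum_{i=1}^B\Bigl(\int_{(i-1)/B}^{i/B}u\Bigr)^{3/4}\Bigl(\int_{(i-1)/B}^{i/B}v\Bigr)^{1/4}.
\]
For a smooth boundary with geodesic curvature $\kappa=v/u$, we have $\mathcal I=\int\kappa^{1/4}\dd s$. A circle of radius $\phi$ gives $2\pi\sin^{3/4}\phi\cos^{1/4}\phi$. At $\phi=\pi/3$ this equals
\[
\mathcal I_*=3^{3/8}\pi.
\]

Let $\mathcal F$ be the closure of the set of framed boundaries $(F,u,v)$, for uniform convergence of $F$ and weak-$*$ convergence of $(u,v)$. It is compact and metrizable. Its elements are closed solutions of \eqref{eq:frenet} with $u+v$ constant and $\langle p(s),n(s')\rangle\ge0$ for all $s,s'$. By concavity, $\mathcal I$ is weak-$*$ upper semicontinuous, so it attains its maximum on $\mathcal F$.

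\begin{proposition}\label{prop:circle}
The maximum of $\mathcal I$ on $\mathcal F$ is $\mathcal I_*$. It is attained only by the framed boundaries of caps of radius $\pi/3$.
\end{proposition}

\begin{proof}
Let $(F,u,v)$ be a maximizer. The set $E=\{uv>0\}$ has positive measure. The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Differentiating twice with \eqref{eq:frenet}, we obtain, for $e\in\R^3$:
\begin{equation}\label{eq:span}
\text{if $\langle e,p\rangle$ or $\langle e,n\rangle$ vanishes a.e.\ on $E$, then $e=0$.}
\end{equation}

\emph{Step 1: nearby closed curves are convex.} Put $e_0=\int_0^1n$. For each $s$, the continuous function $\langle p(s),n(\cdot)\rangle$ is nonnegative, and by \eqref{eq:span} it is not identically zero. Hence $\langle e_0,p\rangle>0$ everywhere.

Project this open hemisphere gnomonically. Any solution of \eqref{eq:frenet} in it becomes a planar curve that moves along a monotonically turning direction, the image of $\tau$. For a closed solution, the total turning is a multiple of $2\pi$ and depends continuously on the frame in the uniform norm. It equals $2\pi$ for $F$, which is a limit of framed boundaries, and hence for every closed solution uniformly close to $F$. Such a solution bounds a convex set, which has interior because the values of $p$ span $\R^3$ by \eqref{eq:span}. It is therefore a reparametrized framed boundary. Since $\mathcal I$ is invariant under reparametrization, $F$ maximizes $\mathcal I$ among all nearby closed solutions of \eqref{eq:frenet} with bounded measurable $u,v\ge0$.

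\emph{Step 2: the maximum principle.} We apply Pontryagin's maximum principle \cite[Chapter 12]{AS} on $SO(3)$, with fixed endpoints and control set $[0,\infty)^2$. Equations \eqref{eq:frenet} say that the frame rotates with angular velocity $un+vp$. The problem is invariant under rotations, so the adjoint variable is a constant vector in space. Thus there are $\lambda\in\{0,1\}$ and $\mathbf j\in\R^3$, not both zero, such that for almost every $s$ the pair $(u(s),v(s))$ maximizes
\begin{equation}\label{eq:hamiltonian}
(u,v)\longmapsto\lambda u^{3/4}v^{1/4}-u\langle\mathbf j,n(s)\rangle-v\langle\mathbf j,p(s)\rangle
\end{equation}
on $[0,\infty)^2$. If $\lambda=0$, then $\langle\mathbf j,p\rangle=0$ a.e.\ on $E$, contrary to \eqref{eq:span}. So $\lambda=1$.

By homogeneity, the maximum of \eqref{eq:hamiltonian} is $0$. Both inner products must then be positive. Since $u(s)+v(s)>0$, it follows that $u(s)v(s)>0$. With $\kappa=v/u$, the conditions for an interior maximum are
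\[
\langle\mathbf j,n\rangle=\tfrac34\kappa^{1/4},\qquad\langle\mathbf j,p\rangle=\tfrac14\kappa^{-3/4}.
\]
Put $e=\mathbf j/|\mathbf j|$, $z=\langle e,p\rangle$ and $w=\langle e,n\rangle$. By continuity, $z$ and $w$ are positive everywhere, and
\begin{equation}\label{eq:integral}
w^3z\ \text{is a positive constant},\qquad\kappa=\frac w{3z}.
\end{equation}
In particular the curve is smooth in arc length, and $e$ lies in its interior. If $z=\cos\phi$ is constant, the curve is a circle of radius $\phi$. Then \eqref{eq:integral} reads $\cot\phi=\frac13\tan\phi$, so $\phi=\pi/3$.

\emph{Step 3: $z$ is constant.} Suppose not. In arc length, $z''=-z+\kappa w=-z+c_1z^{-5/3}$ with $c_1>0$. This is motion in a strictly convex potential. Hence the curve consists of $2k$ arcs, on each of which $z$ runs between its two extreme values with no interior critical point. Since $\kappa$ is a constant multiple of $z^{-4/3}$, the curve has exactly $2k$ vertices. The four vertex theorem, which holds for simple closed spherical curves by stereographic projection, gives $k\ge2$.

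Project gnomonically onto the tangent plane at $e$. Let $q=z^{-2}-1$ be the squared distance from the origin, with range $[q_0,q_1]\subset(0,\infty)$. The distance $h$ from the origin to the tangent line satisfies $h^{-2}=w^{-2}-1$. By \eqref{eq:integral},
\[
h^{-2}=g(q):=c_2(1+q)^{-1/3}-1,\qquad c_2>0.
\]
At the extreme values of $q$ we have $h^2=q$, that is, $g(q_i)=1/q_i$. As $g$ is strictly convex, $g(q)<(q_0+q_1-q)/(q_0q_1)$ on $(q_0,q_1)$. Equivalently,
\[
q\,g(q)-1<\frac{(q-q_0)(q_1-q)}{q_0q_1}.
\]
The polar angle swept by each of the $2k$ arcs is therefore
\[
\int_{q_0}^{q_1}\frac{\dd q}{2q\sqrt{q\,g(q)-1}}>\int_{q_0}^{q_1}\frac{\sqrt{q_0q_1}\dd q}{2q\sqrt{(q-q_0)(q_1-q)}}=\frac\pi2 .
\]
These angles add up to $2\pi$, which contradicts $k\ge2$.
\end{proof}

\begin{lemma}\label{lem:stable}
For every $\varepsilon>0$ there are $\delta>0$ and $B_0$ such that, for all $B\ge B_0$, every convex body $Q$ satisfies $\mathcal I_B(Q)\le\mathcal I_*+\varepsilon$. Moreover, $\mathcal I_B(Q)\le\mathcal I_*-\delta$ unless $Q$ is within Hausdorff distance $\varepsilon$ of a cap of radius $\pi/3$.
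\end{lemma}

\begin{proof}
Take any $B_k\to\infty$ and any convex bodies $Q_k$. Along a subsequence, the framed boundaries converge to some $(F,u,v)\in\mathcal F$. Let $\bar u_k,\bar v_k$ be the step functions obtained by averaging $u_k,v_k$ over the $B_k$ intervals. They also converge weak-$*$ to $u,v$, and $\mathcal I_{B_k}(Q_k)=\mathcal I(\bar u_k,\bar v_k)$. Hence
\[
\limsup\mathcal I_{B_k}(Q_k)\le\mathcal I(u,v)\le\mathcal I_*.
\]
If equality holds throughout, then by Proposition~\ref{prop:circle} the curves $\partial Q_k$ converge uniformly to a circle of radius $\pi/3$. Their convex hulls $Q_k$ then converge to the corresponding cap. Both assertions follow by contradiction.
\end{proof}

\section{The convex discrepancy of a regular sequence. Proof of Theorem~\ref{th:main}}\label{sec:main}

We keep the notation of Section~\ref{sec:segments} and put $B=\lceil4\pi/(T\eta)\rceil$. Polygons with this many sides have negligible discrepancy.

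\begin{lemma}\label{lem:polygons}
With overwhelming probability, every intersection $P$ of at most $B$ closed hemispheres satisfies $|\Delta(P)|\le C\eta^{-3/2}/\log^2N$.
\end{lemma}

\begin{proof}
The inner parallel sets of $P$ are convex and have perimeter at most $2\pi$. So $|\{x\in P:\dist(x,P^c)\le s\}|\le2\pi s$. By \eqref{eq:var}, regularity and the bound $r_N\le\pi\sqrt\rho$,
\[
\Var N_P\le2\pi\rho\,\eta^2\,\E r_N\le C\eta^{-2}\log N.
\]
Take an $N^{-1}$-net of $\Sph$ with $O(N^2)$ points. At most $\exp(CB\log N)$ sets $P$ have all their poles in the net. By \eqref{eq:bernstein}, with overwhelming probability all of them satisfy
\[
|\Delta(P)|\le C\bigl(\eta^{-1}\sqrt B\log N+B\log N\bigr)\le C\eta^{-3/2}/\log^2N.
\]
For $e$ in the net, the strip $\{x:|\langle x,e\rangle|\le N^{-1}\}$ has expected count $1$. With overwhelming probability, each of these strips contains at most $\log^2N$ points. Moving the poles of an arbitrary $P$ to the net then changes $\Delta(P)$ by $O(B\log^2N)=O(\eta^{-1})$.
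\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Upper bound.} Apply Proposition~\ref{prop:local} to $\cG=\cS(\ell,\theta)$ for all frames in an $N^{-2}$-net of $SO(3)$, all $\ell\in N^{-2}\mathbb Z\cap(0,2T]$ and all integers $1\le\theta\le2T$. There are polynomially many choices. We work on the event that all these conclusions and that of Lemma~\ref{lem:polygons} hold.

Let $Q$ be any convex body. Cut its framed boundary at the parameters $i/B$. Let $\eta\ell_i$ and $\eta\theta_i$ be the length and the turning of the $i$th arc, so that $\ell_i+\theta_i\le T$. Let $P$ be the convex hull of the division points. Then $Q\setminus P$ is the disjoint union of the regions $A_i$ between the arcs and their chords.

Suppose that $A_i$ is not empty. Use the frame at the first point of the $i$th arc whose tangent vector points along the chord. In this chart $A_i$ is a segment $S_f$, with $f\in\cS(\ell,\theta_i+1)$ for some $\ell\le\ell_i+\frac12$, because the distortion of the chart is $1+O(T^2\eta^2)$. Move the frame to the net, and stretch $f$ so that $\ell$ increases to the next multiple of $N^{-2}$. Stretching only decreases the slopes in absolute value. The new segment is at Hausdorff distance $O(N^{-2})$ from $A_i$. Both sets are convex, so they differ only within distance $N^{-1}$ of the boundary of the new segment. Proposition~\ref{prop:local} and Lemma~\ref{lem:model}(c) give
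\[
\eta^{1/2}|\Delta(A_i)|\le\Phi_V(\ell_i+1,\theta_i+2)+\varepsilon_NT+1\le\gamma\,\ell_i^{3/4}\theta_i^{1/4}+o(T).
\]
We sum over $i$, and use Lemma~\ref{lem:polygons} and $\eta BT=O(1)$. Uniformly in $Q$,
\begin{equation}\label{eq:upper}
\eta^{3/2}|\Delta(Q)|\le\gamma\,\mathcal I_B(Q)+o(1).
\end{equation}

\emph{Lower bound.} Let $P$ be a fixed regular $B$-gon inscribed in a circle of radius $\pi/3$. Attach to each side the frame $(p,\tau,n)$, where $p$ is its first vertex, $\tau$ points along the side and $n$ is the inner normal. Let $[0,\ell]\times\{0\}$ be the side in this chart, and let $\eta\theta$ be the exterior angle of $P$. Then
\[
B\eta\ell\to2\pi\sin\tfrac\pi3=\sqrt3\,\pi,\qquad B\eta\theta\to2\pi\cos\tfrac\pi3=\pi.
\]
In particular $\ell\sim\sqrt3\,T/4$ and $\theta\sim T/4$. By parts (b) and (c) of Lemma~\ref{lem:model}, there are $a,b>0$ with $a+b=\theta-1$ and
\[
\Phi_V(\ell;a,b)\ge\gamma\,\ell^{3/4}\theta^{1/4}-o(T).
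\]
Apply Proposition~\ref{prop:local} on every side with $\cG=\cS(\ell;a,b)$. With overwhelming probability, each side carries a segment $A_i$ from this class with $\eta^{1/2}\Delta(A_i)\ge\gamma\ell^{3/4}\theta^{1/4}-o(T)$.

At each vertex of $P$, the angles of the two adjacent segments add up to at most $(1+O(T^2\eta^2))(\theta-1)\eta\le\theta\eta$. So the segments are disjoint, and $Q=P\cup\bigcup_iA_i$ is a convex body. Using Lemma~\ref{lem:polygons} again,
\begin{equation}\label{eq:lower}
\eta^{3/2}\Delta(Q)\ge\gamma\,(B\eta\ell)^{3/4}(B\eta\theta)^{1/4}-o(1)=\gamma\,\mathcal I_*-o(1).
\end{equation}

\emph{Conclusion.} By \eqref{eq:upper}, \eqref{eq:lower} and Lemma~\ref{lem:stable}, we have $\eta^{3/2}\Dc=\gamma\mathcal I_*+o(1)$ with overwhelming probability. Since $\eta^{-3/2}\mathcal I_*=\pi(3\rho)^{3/8}$, this is (a). If $|\Delta(Q)|\ge(1-\delta)\Dc$, then \eqref{eq:upper} gives $\mathcal I_B(Q)\ge(1-\delta)\mathcal I_*-o(1)$. For small $\delta$, the second assertion of Lemma~\ref{lem:stable} gives (b).
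\end{proof}

\section{Comparison of the two ensembles. Proof of Theorem~\ref{th:compare}}\label{sec:compare}

It suffices to find $0<a<1$ such that
\begin{equation}\label{eq:goal}
V_\har(h)\ge V_\sph(ah)/a\qquad\text{for all }h>0.
\end{equation}
Indeed, the right side defines the process $f\mapsto a^{-1/2}G_{V_\sph}(af)$. The Sudakov--Fernique inequality then gives $\Phi_{V_\har}(T,T)\ge a^{-1/2}\Phi_{V_\sph}(T,aT)$. By Lemma~\ref{lem:model}(c), $\gamma_\har\ge a^{-1/4}\gamma_\sph>\gamma_\sph$.

The validity of \eqref{eq:goal} is unaffected if $r$ is multiplied by the same constant for both ensembles. We therefore replace $r\sin\vartheta$ by $X=4\sqrt\pi\,r\sin\vartheta$. If $D$ is the distribution function of $|X|$, then $V(h)=h-\int_0^hD$.

For the spherical ensemble, $X$ is Gaussian with variance $8$, so $D_\sph(x)=\erf(x/4)$. For the harmonic ensemble, the planar density is the squared Fourier transform of a disc of radius $2\sqrt\pi$. The characteristic function of $X$ is thus the normalized area of overlap of two discs, namely $\frac4\pi\int_{|u|}^1\sqrt{1-t^2}\dd t$ for $|u|\le1$ and $0$ otherwise. Fourier inversion and integration by parts give
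\begin{equation}\label{eq:density}
D_\har'(x)=\frac8{\pi^2}\int_0^1\sqrt{1-t^2}\,\frac{\sin tx}x\dd t=\frac8{\pi^2}\int_0^1\frac t{\sqrt{1-t^2}}\,\frac{1-\cos tx}{x^2}\dd t.
\end{equation}

From the first expression and Taylor's formula,
\begin{align*}
D_\har(x)&\le\frac8{3\pi^2}\Bigl(x-\frac{x^3}{45}+\frac{x^5}{2625}\Bigr),\\
D_\sph(x)&\ge\frac1{2\sqrt\pi}\Bigl(x-\frac{x^3}{48}+\frac{x^5}{2560}-\frac{x^7}{172032}\Bigr).
\end{align*}
Subtract the first bracket from the second and divide by $x^3$. The result is concave in $x^2$, and it is positive at $x=0$ and at $x=4$. Since $16/(3\pi^{3/2})<0.96$ and $\int_0^4D_\sph>1.9$, we get
\begin{equation}\label{eq:small}
D_\har\le0.96\,D_\sph\ \text{ on }[0,4],\qquad\int_0^4(D_\sph-D_\har)>0.076.
\end{equation}

Next, $\int_s^y(1-\cos u)\dd u\ge(y-s-2)_+$ for $y\ge s$, so $\int_s^\infty(1-\cos u)u^{-2}\dd u\ge1/(s+2)$. The second expression in \eqref{eq:density} then yields
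\begin{equation}\label{eq:tail}
1-D_\har(x)\ge\frac8{\pi^2}\int_0^1\frac{t^2\dd t}{(tx+2)\sqrt{1-t^2}}\ge\frac2{\pi(x+2)}.
\end{equation}
On $[4,5]$ this gives $D_\har-D_\sph\le\erfc(1)-2/(7\pi)<0.07$. On $[5,\infty)$ it gives $D_\har\le D_\sph$, because $(x+2)\erfc(x/4)$ is decreasing there and $7\erfc(5/4)<0.55<2/\pi$. Combining these bounds with \eqref{eq:small}, we see that the continuous function
\[
\chi(h)=\int_0^hD_\har\Big/\int_0^hD_\sph
\]
is less than $1$ for all $h>0$, and at most $0.96$ for $h\le4$.

By \eqref{eq:tail}, $V_\har$ is unbounded, whereas $V_\sph$ is bounded. Choose $h_0$ with $V_\har(h_0)\ge2\sup V_\sph$, and let $a=\max(\frac12,\sup_{h\le h_0}\chi(h))<1$. Then \eqref{eq:goal} is immediate for $h\ge h_0$. For $h\le h_0$, the concavity of $D_\sph$ gives
\[
\frac{V_\sph(ah)}a=h-\int_0^hD_\sph(ax)\dd x\le h-a\int_0^hD_\sph\le h-\int_0^hD_\har=V_\har(h).
\]
This proves \eqref{eq:goal} and the theorem.\qed

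\section{A lower bound without symmetry. Proof of Theorem~\ref{th:barrier}}\label{sec:barrier}

The idea is that the kernel cannot reduce the variance of very thin segments in most directions at once. Let $\eta=\rho^{-1/4}$, let $\varepsilon$ be a small absolute constant, and put $B=\lceil1/(\varepsilon\eta)\rceil$. Inscribe a regular $B$-gon $P$ in a disc of radius $1/4$, and let $A_1,\dots,A_B$ be the segments of the disc outside $P$. Each of them has expected count $\mu=\rho|A_i|\asymp\varepsilon^3/\eta$, and lies in a strip of width $w\le C\varepsilon^2\eta^2$ along a geodesic.

Move this figure by a random isometry $g$. On the sphere, $g$ is a uniform rotation. In the square, we rotate the disc uniformly and place its center uniformly in $[1/4,3/4]^2$. In both cases the law of $g$ has bounded density with respect to Haar measure. Under Haar measure, $g^{-1}x$ is uniformly distributed and $g^{-1}y$ lies in a uniform direction from it. Hence
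\[
\Prob_g(x,y\in gA_i)\le C|A_i|\,\frac w{\dist(x,y)}.
\]
We use $|K|^2\le\rho^2$ for $\dist(x,y)\le\eta^2$, and $\int|K(x,y)|^2\dd y=\rho$ for the remaining range. This gives
\[
\int\frac{|K(x,y)|^2}{\dist(x,y)}\dd y\le2\pi\rho^2\eta^2+\rho\eta^{-2}\le C\rho\eta^{-2}.
\]
By \eqref{eq:var}, the nonnegative quantity $\mu-\Var N_{gA_i}$ therefore has average over $g$ at most $C|A_i|w\rho\eta^{-2}\le C\varepsilon^2\mu$. Fix $\varepsilon$ so that this is at most $\mu/4$. By Markov's inequality there is a deterministic $g$ such that $\Var N_{gA_i}\ge\mu/2$ for at least $B/2$ indices $i$.

For these indices and large $N$, the Berry--Esseen theorem for sums of independent Bernoulli variables gives $\Prob(\Delta(gA_i)\ge\sqrt\mu/4)\ge1/3$. These are increasing events that depend on disjoint sets. Determinantal processes with Hermitian kernels are negatively associated \cite[Section 3]{Lyons}, so Hoeffding's inequality applies to their indicators. With probability at least $1-e^{-cB}$, at least $B/8$ of the events occur.

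In that case, let $Q$ be the union of $gP$ and the corresponding segments. It is convex, being the intersection of the disc with half-planes or hemispheres. Therefore
\[
2\,\Dc\ge\Delta(Q)-\Delta(gP)\ge\frac{B\sqrt\mu}{32}\ge c\eta^{-3/2}\ge cN^{3/8}.
\]
Since $B\asymp N^{1/4}$, the theorem follows.\qed

\begin{thebibliography}{99}

\bibitem{AS} A. A. Agrachev and Yu. L. Sachkov, \emph{Control theory from the geometric viewpoint}, Springer, 2004.

\bibitem{AZ} K. Alishahi and M. Zamani, \emph{The spherical ensemble and uniform distribution of points on the sphere}, Electron. J. Probab. \textbf{20} (2015), no. 23.

\bibitem{AB} G. Ambrus and I. B\'ar\'any, \emph{Longest convex chains}, Random Structures Algorithms \textbf{35} (2009), 137--162.

\bibitem{AGM} J. Arroyo, O. J. Garay and J. J. Menc\'ia, \emph{Closed generalized elastic curves in $S^2(1)$}, J. Geom. Phys. \textbf{48} (2003), 339--353.

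\bibitem{Barany} I. B\'ar\'any, \emph{Affine perimeter and limit shape}, J. Reine Angew. Math. \textbf{484} (1997), 71--84.

\bibitem{Beck} J. Beck, \emph{On the discrepancy of convex plane sets}, Monatsh. Math. \textbf{105} (1988), 91--106.

\bibitem{BEGLM} C. Beltr\'an, U. Etayo, G. Gigante, P. R. L\'opez-G\'omez and R. W. Matzke, \emph{Discrepancy of determinantal point processes on compact, connected two-point homogeneous spaces}, arXiv:2605.22295 (2026).

\bibitem{BMO} C. Beltr\'an, J. Marzo and J. Ortega-Cerd\`a, \emph{Energy and discrepancy of rotationally invariant determinantal point processes in high dimensional spheres}, J. Complexity \textbf{37} (2016), 76--109.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration inequalities}, Oxford University Press, 2013.

\bibitem{Bronshtein} E. M. Bronshtein, \emph{$\varepsilon$-entropy of convex sets and functions}, Siberian Math. J. \textbf{17} (1976), 393--398.

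\bibitem{GPT} A. Gruber, \'A. P\'ampano and M. Toda, \emph{Instability of closed $p$-elastic curves in $\mathbb S^2$}, Anal. Appl. \textbf{21} (2023).

\bibitem{HKPV} J. B. Hough, M. Krishnapur, Y. Peres and B. Vir\'ag, \emph{Zeros of Gaussian analytic functions and determinantal point processes}, American Mathematical Society, 2009.

\bibitem{Lyons} R. Lyons, \emph{Determinantal probability: basic properties and conjectures}, Proceedings of the International Congress of Mathematicians, Seoul, 2014; arXiv:1406.2707.

\bibitem{Schmidt} W. M. Schmidt, \emph{Irregularities of distribution IX}, Acta Arith. \textbf{27} (1975), 385--396.

\bibitem{Soshnikov} A. Soshnikov, \emph{Gaussian limit for determinantal random point fields}, Ann. Probab. \textbf{30} (2002), 171--187.

\bibitem{Stute} W. Stute, \emph{Convergence rates for the isotrope discrepancy}, Ann. Probab. \textbf{5} (1977), 707--723.

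\bibitem{Szego} G. Szeg\H{o}, \emph{Orthogonal polynomials}, 4th ed., American Mathematical Society, 1975.

\end{thebibliography}

\end{document}
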